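# Multidimensional Multiset Sum When Most Household Types Are Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Greenewald and Raghavan generate synthetic Census microdata by sampling a multiset of $m$ household vectors with a prescribed sum. Their *reduced chain* replaces $k$ households at a time. They prove that it is irreducible when every lattice point of a box is an available household type. They prove no upper bound on its relaxation time, and they ask what happens when types are missing at random.

We answer this question and bound the relaxation time. Suppose each of the $N$ points of the box is available independently with probability $p$. With high probability, swaps of two households connect the solutions for every $m$ and every target whose average household is at distance at least $C\log(p^{-1}\log N)$ from all corners, in a norm that gives the box diameter $\log N$. This allows $p=N^{-\Omega(1)}$, and on the cube the required distance is optimal up to the constant. For a class of product weights that includes uniform, Poisson and binomial attributes, a pair heat-bath chain has relaxation time $O(m)$ and the reduced chain has relaxation time $O(m^{k+1})$. The constants do not depend on the dimension, the side lengths or $p$, and both exponents are optimal.

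## 1 Introduction

The Census Bureau publishes totals for each block, together with a statewide sample of households. Dwork, Greenewald and Raghavan (2024), henceforth DGR, combine the two by drawing households from the sample conditioned on matching a block's totals exactly. This problem is NP-hard, but their reduced chain performs well in experiments.

Their guarantee for the resulting sampler (DGR, Lemma 9) assumes that the chain is irreducible, and it is stated in terms of an unknown relaxation time. They establish irreducibility when the set $\mathcal V$ of types is an entire box $\mathcal A$ of lattice points (DGR, Lemma 7). A sample does not contain every possible type, so they propose randomly missing types as a problem for future work.

We show that a polynomially small random fraction of the box suffices, for both irreducibility and rapid mixing (Theorem 3). One draw of $\mathcal V$ works for all blocks at once, however large, except those whose average household is close to a corner of the box. Some exception of this kind is necessary, and on the cube ours has the right size (Proposition 4). For the full box we obtain rapid mixing with no exceptions (Theorem 2).

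The technical difficulty is that deletion changes the target distribution drastically. The density of the new distribution with respect to the old can be exponentially large in $m$, and some small groups of households cannot move at all. We first transfer the spectral gap of the full box to groups of bounded size whose averages are far from the corners. We then prove a local-to-global inequality that tolerates the other groups.

**Organization of the paper.** Section 2 sets up the model and Section 3 reviews earlier work. Section 4 defines the chains and states our results. Section 5 turns them into a sampler, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Problem Formulation

**Notation.** We write $x[j]$ for the $j$th entry of a vector and $[m]=\{1,\dots,m\}$. The symbol $\preceq$ denotes containment for multisets and the semidefinite order for operators. Logarithms are natural.

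### 2.1 The sampling problem

Let $\mathcal A=\prod_{j=1}^d\{0,\dots,L_j\}$ with every $L_j\ge1$, and let $N=|\mathcal A|$. Every box has this form after translating and dropping constant attributes. Let $\mathcal D$ be a distribution with support $\mathcal V\subseteq\mathcal A$, and let $n=|\mathcal V|$.

A *block* consists of an integer $m\ge2$ and an integer vector $c$ with $0\le c[j]\le mL_j$. Its solution set $\mathcal X$ consists of the multisets of $m$ elements of $\mathcal V$ that sum to $c$. The target $\pi$ is the law of the multiset of $m$ independent draws from $\mathcal D$, conditioned on their sum being $c$.

### 2.2 A model of missing types

Call a positive weight $\nu(v)=\prod_j\nu_j(v[j])$ on $\mathcal A$ *$B$-regular* if
$$
1\le\frac{\nu_j(t)^2}{\nu_j(t-1)\nu_j(t+1)}\le1+\frac{B}{\min(t,L_j-t)}\qquad(j\in[d],\ 0<t<L_j).
$$
Uniform, truncated geometric, truncated Poisson and binomial factors are $3$-regular for all parameter values.

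Fix $p\in(0,1]$. Let $(w(v))_{v\in\mathcal A}$ be independent random variables, and suppose that
$$
\mathbb E\,w(v)=1,\qquad 0\le w(v)\le1/p,\qquad \mathcal D(v)\propto w(v)\nu(v).\tag{1}
$$
The main example takes $w(v)=1/p$ with probability $p$ and $w(v)=0$ otherwise, so that each type is retained with probability $p$. The model also allows noisy frequencies.

### 2.3 Distance to a corner

Put $\gamma_j=\log(1+L_j)/L_j$ and $\|y\|_{\mathcal A}=\sum_j\gamma_j|y[j]|$. The box has diameter $\log N$ in this norm. The distance from a point $y$ of its convex hull to the nearest corner is the concave function
$$
h(y)=\sum_j\gamma_j\min(y[j],L_j-y[j]).
$$
The center has $h=\frac12\log N$. A large value of $h(c/m)$ is compatible with many entries of $c$ being zero.

## 3 Related work

**Connectivity.** Irreducibility of swap chains is a question about Markov bases (Diaconis and Sturmfels, 1998). For the reduced chain, the closest result is DGR's lemma for the full box. They also give an instance that is connected but mixes exponentially slowly. Random subsets of the cube have bad worst-case properties: Morales (2026) shows that most $0/1$-polytopes are not normal. We know of no earlier connectivity or mixing theorem for sparse random subsets of a box.

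**Pair heat-bath chains.** For $d=1$, uniform weights and no deletions, our pair chain is a case of the two-row contingency table chain of Dyer and Greenhill (2000). Their bound is quadratic in $m$ up to a logarithm. Smith (2013) obtained $O(m\log m)$ mixing for a continuous uniform analogue by a proportional coupling. Our proof of Theorem 2 adapts that idea to discrete weights, using the monotonicity of Efron (1965).

**Local-to-global inequalities.** Deducing a gap from bounded subsystems by squaring the generator goes back to Knabe (1988). Caputo (2008) developed this method for binary collision processes, including small uniform perturbations of the weights. Identity (5) below is his clique expansion for a general clique size. Fu, Qin and Wang (2026) used his reduction to settle the Kannan–Tetali–Vempala conjecture for binary matrices. These arguments require a local gap for *every* value of the conserved sum, which fails in our model by Proposition 4.

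We compensate with the disjoint-pair terms that these arguments discard, bounding them by a Lyapunov function as in Bakry, Barthe, Cattiaux and Guillin (2008). Our use of matrix concentration is in the spirit of Landau and Russell's (2004) analysis of random Cayley graphs.

## 4 Markov Chain Monte Carlo Methods

**Preliminaries.** For a reversible chain, $\tau_{\rm rel}=1/(1-\lambda_2)$ is the least constant for which $\operatorname{Var}f\le\tau_{\rm rel}\,\mathcal E(f)$ holds for all $f$, where $\mathcal E$ is the Dirichlet form. It is finite exactly when the chain is irreducible. If all eigenvalues are nonnegative, then $\lceil\tau_{\rm rel}\log(1/(\varepsilon\pi_{\min}))\rceil$ steps from any start give total variation error at most $\varepsilon$, where $\pi_{\min}$ is the least stationary probability (Levin and Peres, 2017, Chapter 12).

### 4.1 Defining the chains

For $2\le k\le m$, DGR's reduced chain $M_k$ moves from $\mathbf x\in\mathcal X$ to $\mathbf x'\ne\mathbf x$ with probability
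$$
\frac1{2\binom mk}\sum_{\substack{\mathbf y\preceq\mathbf x,\mathbf x'\\|\mathbf y|=m-k}}\frac{\pi(\mathbf x')}{\pi(\{\mathbf x'':\mathbf x''\succeq\mathbf y\})}.
$$

We mostly work with ordered lists, whose entries we call *rows*. Let
$$
\Omega=\Big\{X\in\mathcal A^m:\sum_iX_i=c\Big\},\qquad \pi_w(X)\propto\prod_iw(X_i)\nu(X_i).
$$
Forgetting the order maps $\pi_w$ to $\pi$. The *pair chain* $Q_w$, on the support of $\pi_w$, picks two rows uniformly and resamples them given the others. Thus $Q_w$ is the average over pairs $a\subseteq[m]$ of the projections $P_a^w=\mathbb E_{\pi_w}[\,\cdot\mid X_i,\ i\notin a]$, and its eigenvalues are nonnegative. When $w\equiv1$ we write $\pi_1$, $Q_1$ and $P_a$.

**Lemma 1.** *If $\mathcal X\neq\varnothing$, then $\tau_{\rm rel}(M_k)\le2\binom mk\tau_{\rm rel}(Q_w)$ for $2\le k\le m$.*

### 4.2 Theoretical results for the full box

**Theorem 2.** *For every $B$ there is $\beta\in(0,1/4]$ such that, for every box, every $B$-regular $\nu$ and every block, $\tau_{\rm rel}(Q_1)\le m/\beta$. From any start, $Q_1$ is within $\varepsilon$ of $\pi_1$ after $\lceil(m/\beta)\log(m^2\sum_jL_j/\varepsilon)\rceil$ steps.*

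Irreducibility depends only on the support of $\mathcal D$, so this contains DGR's Lemma 7.

### 4.3 Theoretical results with missing types

**Theorem 3 (Main theorem).** *For every $B$ there is a constant $C$ with the following property. Let $\mathcal A$ be any box, let $\nu$ be $B$-regular, let $w$ satisfy (1), and let $0<\delta<1$. With probability at least $1-\delta$, every block $(m,c)$ such that*
$$
h(c/m)\ \ge\ C\log\frac{\log(8N/\delta)}{p}\tag{2}
$$
*satisfies the following for all $2\le k\le m$.*

1. *The solution set $\mathcal X$ is nonempty.*
2. *The chain $M_k$ is irreducible. This remains true if $\mathcal D$ is replaced by any distribution on $\mathcal A$ whose support contains $\mathcal V$.*
3. *For $\mathcal D$ as in (1), $\tau_{\rm rel}(Q_w)\le Cm$ and $\tau_{\rm rel}(M_k)\le2Cm\binom mk$.*

For example, take $\delta=1/N$ with $N$ large. Near the center of the box, (2) allows $p=N^{-1/(3C)}$. On the cube $\{0,1\}^d$, it asks that $c/m$ be at $\ell_1$-distance at least a constant times $\log(d/p)$ from every corner. This order cannot be lowered, even with larger swaps.

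**Proposition 4.** *Fix $k\ge2$. Retain each point of $\{0,1\}^d$ independently with probability $p\in[2^{-d/(10k)},1/2]$. With probability tending to $1$ as $d\to\infty$, for every positive multiple $m$ of $k+1$ there is a block $(m,c)$ with*
$$
h(c/m)\ge(1-o(1))\frac{\log(d/p)}{k+1}
$$
*such that $|\mathcal X|\ge2$ and $M_k$ never moves.*

The powers of $m$ in Theorem 3 are also optimal, already for $p=1$.

**Proposition 5.** *Let $\mathcal D$ be uniform on $\{0,1\}^d$ with $d\ge2$, let $m$ be even, and let $c=(m/2,\dots,m/2)$. Then $\tau_{\rm rel}(Q_1)\ge m/32$ and $\tau_{\rm rel}(M_k)\ge m\binom mk/(4k^2n^k)$.*

## 5 An Algorithm Based on the Pair Chain

DGR find a starting state by integer programming. Under Theorem 3 a greedy procedure suffices.

1. Build any $X\in\Omega$, filling each coordinate separately.
2. While some $X_i\notin\mathcal V$, choose $l\ne i$ maximizing $h((X_i+X_l)/2)$. Replace $X_i,X_l$ by two elements of $\mathcal V$ with the same sum.
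3. Run $Q_w$ for $\lceil Cm(m\log(1/\mathcal D_{\min})+\log(1/\varepsilon))\rceil$ steps, where $\mathcal D_{\min}=\min_{v\in\mathcal V}\mathcal D(v)$. Return the multiset of rows.

**Corollary 6.** *With probability at least $1-\delta$ over $w$, for every block satisfying (2), step 2 ends after at most $m$ replacements and the output is within $\varepsilon$ of $\pi$ in total variation.*

Each replacement, and each step of the chain, needs one scan of $\mathcal V$ with a lookup of each complementary vector.

## 6 Discussion and Limitations

Our results show that a sparse set of types does not by itself prevent the reduced chain from mixing. They also identify a cost of its design. The chain $M_k$ proposes each distinct submultiset at the same rate, whereas $Q_w$ proposes it in proportion to its multiplicity. For $k=2$, on the instances of Proposition 5 with $d$ fixed, this costs a factor of order $m^2$.

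The constant $C$ from our proof is very large, and real household types are not missing independently. We therefore make no claim about the Alabama and Nevada instances studied by DGR. The relaxation bounds also require the weights to have a product mean, although the connectivity statement allows arbitrary weights. Strongly correlated attributes and the best constant in (2) remain open.

---

**Organization of the appendix.** Appendix A proves Lemma 1 and Theorem 2. Appendix B proves Theorem 3 and Corollary 6. Appendix C proves Propositions 4 and 5.

## A Omitted Proofs from Sections 4.1 and 4.2

### A.1 Comparing the chains

*Proof of Lemma 1.* For $f:\mathcal X\to\mathbb R$ and a multiset $\mathbf y$ of size $m-k$, let
$$
e_{\mathbf y}=\min_{\theta\in\mathbb R}\sum_{\mathbf x\succeq\mathbf y}\pi(\mathbf x)(f(\mathbf x)-\theta)^2.
$$
The Dirichlet form of $M_k$ is $\sum_{\mathbf y}e_{\mathbf y}/(2\binom mk)$.

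Now view $f$ as a function of $X\sim\pi_w$. Let $S$ be an independent uniform $k$-subset of $[m]$, and let $\mathbf Y$ be the multiset of rows outside $S$. The joint probability that $X$ has multiset $\mathbf x$ and $\mathbf Y=\mathbf y$ is at most $\pi(\mathbf x)$. Conditioning on less information increases expected conditional variance, so
$$
\mathcal E_{Q_w}(f)\le\mathbb E\operatorname{Var}(f\mid S,(X_i)_{i\notin S})\le\mathbb E\operatorname{Var}(f\mid\mathbf Y)\le\sum_{\mathbf y}e_{\mathbf y}.\qquad\square
$$

### A.2 Resampling one pair

For $s\in\mathcal A+\mathcal A$, let $\mu_s(x)\propto\nu(x)\nu(s-x)$ be the law of a row given that its pair sums to $s$, when $w\equiv1$. It is a product measure. Its $j$th factor is symmetric and log-concave on an interval of $1+\ell_j(s[j])$ integers, where $\ell_j(t)=\min(t,2L_j-t)$. We measure the freedom of a pair in two ways:
$$
\phi(s)=\sum_j\log(1+\ell_j(s[j])),\qquad \omega(s)=\sum_j\gamma_j\ell_j(s[j])=2h(s/2).
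$$

**Lemma 7.** *There is $\alpha=\alpha(B)\in(0,1/2]$ such that the following hold for $Y\sim\mu_s$.*

- *(a) $\max_x\mu_s(x)\le e^{-\alpha\phi(s)}$.*
- *(b) If $\ell_j(s[j])\ge2$, three independent copies of $Y[j]$ are distinct with probability at least $\alpha$.*
- *(c) $\mathbb Ee^{-\phi(Y+z)}\le e^{-2\alpha\phi(s)}$ for every $z\in\mathcal A$.*
- *(d) $\mathbb E\big(\sum_j\epsilon_j\gamma_j(2Y[j]-s[j])\big)^2\le(\omega(s)^2+2\omega(s))/3$ for all $\epsilon\in\{\pm1\}^d$.*

*Proof.* Consider one coordinate. Index its support by $0,\dots,\ell$ and call its law $\mu$. Coordinates with $\ell=0$ cause no difficulty, so let $\ell\ge1$.

At position $i$, both members of the pair are at distance at least $\min(i,\ell-i)$ from $\{0,L_j\}$. Hence, for $0<i<\ell$, the second difference of $\log\mu$ lies in $[-2B/\min(i,\ell-i),0]$. Summing twice outward from the center gives
$$
\mu(i)\ge\kappa\max\mu\quad\text{whenever }|i-\ell/2|\le\sqrt\ell,
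$$
for some $\kappa=\kappa(B)\in(0,1]$. Indeed, for $\ell\ge16$ the second differences involved are at least $-8B/\ell$, and for $\ell<16$ there are boundedly many terms.

This range contains at least $\max\{\sqrt\ell,\min(3,\ell+1)\}$ positions. So $\max\mu\le\min\{(1+\kappa)^{-1},(\kappa\sqrt\ell)^{-1}\}\le(1+\ell)^{-\alpha}$ for small $\alpha$. Multiplying over coordinates gives (a). If $\ell\ge2$, the mass outside any two positions is at least $\max\{\kappa\max\mu,1-2\max\mu\}\ge\kappa/3$, which gives (b).

Since $\mu$ is symmetric and unimodal, the distance from the center is stochastically no larger under $\mu$ than under the uniform law. Also $\ell_j(Y[j]+z[j])\ge\min(i,\ell-i)$ at position $i$. Therefore
$$
\mathbb E\frac1{1+\ell_j(Y[j]+z[j])}\le\frac1{\ell+1}\sum_{i=0}^\ell\frac1{1+\min(i,\ell-i)}.
$$
For $\ell\ge2$ the right side is less than $1$ and is $O(\log\ell/\ell)$. For $\ell=1$ the left side is at most $3/4$, because two consecutive integers cannot both lie in $\{0,2L_j\}$. So the left side is at most $(1+\ell)^{-2\alpha}$ for small $\alpha$, which gives (c).

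The same comparison gives $\operatorname{Var}(2Y[j])\le(\ell^2+2\ell)/3$. Independence and $\gamma_j\le1$ give (d). $\square$

**Lemma 8.** *Let $d=1$, $L=L_1$, $0\le t<2L$ and $Y\sim\mu_t$. There is a function $q$ with values in $[0,1]$ such that increasing $Y$ by one with probability $q(Y)$ yields the law $\mu_{t+1}$. If $t\le2L-2$, then $\mathbb E[q(Y)(1-q(Y))]\ge\beta$, for some $\beta=\beta(B)\in(0,1/4]$.*

*Proof.* Let $F$ and $F^+$ be the distribution functions of $\mu_t$ and $\mu_{t+1}$. By log-concavity, $\mu_{t+1}(y)/\mu_t(y)$ is nondecreasing, so $b(y):=F(y)-F^+(y)\ge0$. The symmetry of the two laws gives $b(y)+b(t-y)=\mu_t(y)$. Thus $q=b/\mu_t$ lies in $[0,1]$ and satisfies $q(t-y)=1-q(y)$. The resulting law is $\mu_t(y)-b(y)+b(y-1)=\mu_{t+1}(y)$.

Join $(0,0)$ and the points $(F(y),b(y))$, for $y$ in the support of $\mu_t$, by line segments. The slopes $1-\mu_{t+1}(y)/\mu_t(y)$ are nonincreasing. We obtain a nonnegative concave function on $[0,1]$ whose maximum is at least $\frac12\max\mu_t$. Its value at $u$ is at least $u(1-u)$ times its maximum, so
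$$
q(y)\ge\tfrac12\Pr[Y<y]\Pr[Y>y].
$$
By symmetry the same bound holds for $1-q(y)$. Since $q(1-q)\ge\frac12\min(q,1-q)$, independent copies $Y_1,Y_2,Y_3$ of $Y$ satisfy
$$
\mathbb E[q(1-q)]\ge\tfrac14\Pr[Y_1<Y_2<Y_3].
$$
By Lemma 7(b), this is at least $\alpha/24$ for $2\le t\le2L-2$. For $t=0$ we have $q=1/2$. For $t=1$ and $L\ge2$ we have $q(0)=1-q(1)=r/(2+r)$, where $r=\nu(1)^2/(\nu(0)\nu(2))\in[1,1+B]$. $\square$

### A.3 Proof of Theorem 2

Reflect coordinates so that $c[j]\le mL_j/2$ for all $j$. Consider a coordinate $j$ and a list $Y\in\mathcal A^m$ whose sum is $c$ minus the $j$th unit vector. Let $J=\{i:Y_i[j]<L_j\}$, so that $|J|\ge m/2$. For $i\in J$, let $Y^i\in\Omega$ be obtained by increasing $Y_i[j]$ by one. Define
$$
[f]=\sup\Big|\sum_{i\in J}v_if(Y^i)\Big|,
$$
where the supremum is over all such $j,Y$ and all $v\in\mathbb R^m$ supported on $J$ with $\sum_iv_i=0$ and $\|v\|_2\le1$.

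Moving one unit between two rows changes $f$ by at most $\sqrt2[f]$. Any two states are joined by at most $m\sum_jL_j$ such moves. In particular, $[f]=0$ only for constant $f$.

Fix $j,Y,v$ and a pair $a=\{i,l\}$. Obtain $Y'$ by resampling this pair of $Y$, and let $t=Y_i[j]+Y_l[j]$. If $t<2L_j$, take $q=q(Y_i'[j])$ from Lemma 8 and put
$$
v_i'=q(v_i+v_l),\qquad v_l'=(1-q)(v_i+v_l),
$$
leaving the other entries unchanged. If $t=2L_j$, then $v_i=v_l=0$ and we put $v'=v$. The vector $v'$ has sum zero and is supported on rows $r$ with $Y'_r[j]<L_j$. By Lemma 8,
$$
\sum_rv_r\,P_af(Y^r)=\mathbb E\sum_rv_r'f(Y'^{\,r}),
$$
$$
\mathbb E\|v'\|_2^2-\|v\|_2^2\le2v_iv_l-2\beta(v_i+v_l)^2\,\mathbf 1[a\subseteq J].
$$
The last expression, summed over all pairs, equals $-(1+2\beta(|J|-2))\|v\|_2^2\le-\beta m\|v\|_2^2$. Averaging over $a$ and applying Cauchy–Schwarz gives
$$
[Q_1f]\le\sqrt{1-2\beta/(m-1)}\,[f]\le(1-\beta/m)[f].
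$$
Applied to a nonconstant eigenfunction, this gives $\lambda_2\le1-\beta/m$. An indicator $f$ has $[f]\le\sqrt m$, so the oscillation of $Q_1^tf$ is at most $m^2(\sum_jL_j)e^{-\beta t/m}$. The mixing bound follows. $\square$

## B Omitted Proofs from Sections 4.3 and 5

### B.1 Geometry of pairs

**Lemma 9.** *Let $x,y,z\in\mathcal A$.*

- *(a) $\|x-y\|_{\mathcal A}\le\omega(x+y)\le\phi(x+y)$. Moreover, $\omega(x+y)$ is the minimum of $\|x-o\|_{\mathcal A}+\|y-o\|_{\mathcal A}$ over corners $o$.*
- *(b) $\omega(x+y)\le\omega(x+z)+\omega(y+z)$, and likewise for $\phi$.*
- *(c) For every $X\in\Omega$ and every $i$, some $l\ne i$ has $\omega(X_i+X_l)\ge h(c/m)/2$.*

*Proof.* We work in one coordinate and drop its index. Part (a) follows from the definitions, from $|x-y|\le\ell(x+y)$, and from $\gamma t\le\log(1+t)$ on $[0,L]$.

For (b), the sum $\ell(x+z)+\ell(y+z)$ is one of $x+y+2z$, $4L-x-y-2z$ and $2L\pm(x-y)$. Each of these is at least $\ell(x+y)$. For $\phi$, use also the subadditivity of $\log(1+t)$.

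For (c), concavity in $z$ gives $\ell(x+z)\ge(x/L)(L-z)+(1-x/L)z$. Averaging over the rows $z=X_l$ and summing over coordinates gives $\frac1m\sum_l\omega(X_i+X_l)\ge h(c/m)$. By (b), the term $l=i$ is at most twice any other term. $\square$

### B.2 Pseudorandom weights

Let $K=\lceil128/\beta\rceil+1$. Choose an integer $T\ge2K$ so large that, for all $3\le m\le2K$,
$$
T^m\Big(1-\frac2m\Big)^{T-m}\le\frac\beta{8m}\Big(1-\frac\beta m\Big)^T,\tag{3}
$$
$$
\Big(1-\frac\beta m\Big)^T+2m\Big(1-\frac2m\Big)^T<\Big(1-\frac{3\beta}{4m}\Big)^T.\tag{4}
$$
Both $K$ and $T$ depend only on $B$. With a constant $C_0$ to be chosen last, set
$$
\Lambda=\log\frac{\log(8N/\delta)}p,\quad R=C_0\Lambda,\quad R_1=4(2/\alpha)^TR,\quad \eta=e^{-\alpha R},\quad \xi=\eta^{1/4}.
$$
In this appendix, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in everything except $B$. Since $\Lambda>1$ and $1/p\le e^\Lambda$, we have $p^{-r}\xi=o(1)$ for each fixed $r$. All statements below assume that $C_0$ is large enough in terms of $B$.

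Call a sum $s$, or a pair of rows with sum $s$, *wide* if $\phi(s)\ge R$. Let $G_a$ be multiplication by the indicator that the pair $a$ is wide. On $L^2(\pi_1)$, define the orthogonal projection $\bar P_a=G_aP_a$, and let $W_i$ be multiplication by $w(X_i)$. Note that $\bar P_a$ commutes with functions of the rows outside $a$, and with $\bar P_b$ when $a\cap b=\varnothing$.

Call $w:\mathcal A\to[0,1/p]$ *pseudorandom* if it satisfies two conditions.

**(P1)** Let $s$ be wide and let $w',w''\in\{1,w\}$. Let $\psi$ be either the constant $1$ or a function $\psi(x)=\omega(s)^{-2}(\sum_j\epsilon_j\gamma_j(2x[j]-s[j]))^2$ with $\epsilon\in\{\pm1\}^d$. Then
$$
\big|\mathbb E_{Y\sim\mu_s}\big[\psi(Y)\big(w'(Y)w''(s-Y)-1\big)\big]\big|\le\xi.
$$

**(P2)** Consider any block with $3\le m\le2K$, any row $i$, any pairs $a,a'$ containing $i$, and any pairs $b_1,\dots,b_r$ avoiding $i$, where $0\le r\le2T$. Then
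$$
\|\bar P_a\bar P_{b_1}\cdots\bar P_{b_r}(W_i-I)\bar P_{a'}\|\le\xi.
$$

**Lemma 10.** *A weight satisfying (1) is pseudorandom with probability at least $1-\delta$.*

*Proof.* In (P1) we have $0\le\psi\le1$ on the support of $\mu_s$, and $\max\mu_s\le\eta$ by Lemma 7(a). The point $s/2$, if present, contributes at most $\eta p^{-2}\le\xi/2$. Group the other terms by the sets $\{x,s-x\}$. The grouped terms are independent and centered, and the squared lengths of their ranges sum to at most $2\eta p^{-4}$. By Hoeffding's inequality, each of the at most $8N^3$ conditions fails with probability at most $2\exp(-\xi^2p^4/(4\eta))$.

For (P2) we use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). It states that independent, centered, self-adjoint $D\times D$ matrices $Z_v$, with $Z_v^2\preceq A_v^2$ for fixed self-adjoint $A_v$, satisfy
$$
\Pr\Big[\lambda_{\max}\Big(\sum_vZ_v\Big)\ge t\Big]\le D\exp\Big(-\frac{t^2}{8\|\sum_vA_v^2\|}\Big).
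$$

Let $E_v$ be multiplication by $\mathbf 1[X_i=v]$. It commutes with the contraction $Z=\bar P_{b_1}\cdots\bar P_{b_r}$. The operator in (P2) is $\sum_v(w(v)-1)F_v$, where
$$
F_v=\bar P_aZE_v\bar P_{a'}=\bar P_aE_vZ\bar P_{a'}.
$$
Given the rows outside $a$, the value of $X_i$ determines the whole state. Hence $E_v\bar P_aE_v\preceq\eta E_v$ by Lemma 7(a), and likewise for $a'$. Summing over $v$ gives $\sum_vF_vF_v^*\preceq\eta I$ and $\sum_vF_v^*F_v\preceq\eta I$.

Apply the inequality to $Z_v=(w(v)-1)\left(\begin{smallmatrix}0&F_v\\F_v^*&0\end{smallmatrix}\right)$. Each condition fails with probability at most $2N^{2K}\exp(-\xi^2p^2/(8\eta))$, and there are $O_B(N^{2K})$ conditions.

The total failure probability is thus $O_B(N^{4K})\exp(-p^4\eta^{-1/2}/8)$. This is at most $\delta$ for large $C_0$, because $p^4\eta^{-1/2}\ge e^{(\alpha C_0/2-5)\Lambda}\log(8N/\delta)$. $\square$

In B.3 and B.4 we assume that $w$ is pseudorandom and **strictly positive**, so that $Q_w$ is irreducible on all of $\Omega$. No estimate will depend on $\min w$. This lets us remove the positivity assumption in B.5.

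### B.3 Blocks of bounded size

Throughout this subsection, $3\le m\le2K$. Let $\mathcal N\subseteq\Omega$ be the set of states in which some pair is not wide. We first show that the chain leaves $\mathcal N$ quickly from every start.

**Lemma 11.** *If $h(c/m)\ge R_1$, then $\max_XQ_w^T(X,\mathcal N)\le T^m(1-2/m)^{T-m}+o(1)$.*

*Proof.* Put $r_t=(2/\alpha)^{T-t}R$. Call a pair *high at time $t$* if its sum has $\phi\ge r_t$. Suppose that a pair $a$ with sum $s$ is updated at time $t<T$. Pairs equal to or disjoint from $a$ keep their sums. For the other pairs there are two cases.

- Suppose $\phi(s)\ge r_t/2$. Then $s$ is wide, so by (P1) the law of each new row is at most $2p^{-2}\mu_s$. By Lemma 7(c) and Markov's inequality, $\mu_s\{x:\phi(x+z)<\alpha\phi(s)\}\le\eta$ for every $z$. So, except with probability at most $4mp^{-2}\eta$, every pair meeting $a$ is high at time $t+1$.
- Suppose $\phi(s)<r_t/2$. Each updated row moves by at most $\ell_j(s[j])$ in coordinate $j$. Since $\ell_j$ is $1$-Lipschitz and $\log(1+\cdot)$ is subadditive, no pair's value of $\phi$ drops by more than $\phi(s)$. So high pairs remain high.

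Outside an event of probability $o(1)$, therefore, high pairs remain high, and updating a high pair makes every pair that meets it high.

By Lemma 9(a,c), some pair initially has $\phi\ge2r_0$. By Lemma 9(b), each other row forms a high pair with one of its two members. So at least $m-1$ pairs are initially high.

Define a set $J$ of rows from the sequence of chosen pairs. It starts empty and becomes $a$ the first time an initially high pair $a$ is chosen. Afterwards it absorbs every chosen pair that meets it. Outside the exceptional event, all pairs meeting $J$ are high. In particular, the final state is outside $\mathcal N$ if $J=[m]$ at time $T$.

While $J\ne[m]$, at least $m-1$ pairs would enlarge it, so each step does so with conditional probability at least $2/m$. If $J\ne[m]$ at time $T$, then at least $T-m$ steps failed to enlarge it. By a union bound, this has probability at most $T^m(1-2/m)^{T-m}$. $\square$

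Next we compare the moves on wide pairs with those of the full box. Let $\bar Q_w$ be the average of the projections $G_aP_a^w$ on $L^2(\pi_w)$.

**Lemma 12.** *$\lambda_2(\bar Q_w)^T\le(1-\beta/m)^T+2m(1-2/m)^T+o(1)$.*

*Proof.* Write $A\approx A'$ if $\|A-A'\|\le C'p^{-C'}\xi$ for some $C'$ depending only on $B$. Such an error is $o(1)$, and the relation is preserved under multiplication by boundedly many factors of norm at most $1/p$.

Put $W=\prod_iW_i$ and $W_a=\prod_{i\in a}W_i$. Let $z_a$ be the conditional mean of $W_a$ under $\pi_1$ given the rows outside $a$. By (P1), $|z_a-1|\le\xi$ when $a$ is wide. Up to a scalar, $f\mapsto W^{1/2}f$ is a unitary map from $L^2(\pi_w)$ to $L^2(\pi_1)$. It carries $G_aP_a^w$ to
$$
z_a^{-1}W_a^{1/2}\bar P_aW_a^{1/2}\ \approx\ W_a^{1/2}\bar P_aW_a^{1/2}.
$$

*Removing interior weights.* Let $\sigma=(a_1,\dots,a_r)$, with $r\le2T$, be a word of pairs that covers every row. Write $\bar P_\sigma=\bar P_{a_1}\cdots\bar P_{a_r}$. Since $W_i$ commutes with $\bar P_a$ for $i\notin a$,
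$$
\prod_{t=1}^r\big(W_{a_t}^{1/2}\bar P_{a_t}W_{a_t}^{1/2}\big)=W^{1/2}D_\sigma W^{1/2}.
$$
Here $D_\sigma$ is $\bar P_\sigma$ with a factor $W_i$ inserted between every two successive positions $t<t'$ whose pairs contain $i$. This factor may be placed anywhere between those positions, and we call $[t,t']$ its interval.

We claim that $D_\sigma\approx\bar P_\sigma$. We remove the inserted factors successively, always choosing a remaining factor $W_i$ whose interval $[t,t']$ is shortest. Every remaining factor with a different interval extends past $t$ or past $t'$, so it can be moved outside the segment from $\bar P_{a_t}$ to $\bar P_{a_{t'}}$.

If $W_i$ is then alone in the segment, (P2) removes it. Otherwise a second factor $W_l$ has the same interval. In that case $a_t=a_{t'}=a=\{i,l\}$, and the product $Z$ of the intermediate projections involves only pairs disjoint from $a$. The segment is then
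$$
\bar P_aZW_a\bar P_a=Zz_a\bar P_a\approx Z\bar P_a=\bar P_aZ\bar P_a,
$$
so both factors can be removed. There are at most $4T$ factors, which proves the claim.

If $\sigma$ and $\sigma'$ are covering words of length $T$, then $D_{\sigma\sigma'}=D_\sigma WD_{\sigma'}$. The claim therefore also gives $\bar P_\sigma W\bar P_{\sigma'}\approx\bar P_\sigma\bar P_{\sigma'}$.

*Comparing singular values.* For a uniformly random word $\sigma$ of length $T$, let
$$
A=\mathbb E\big[\mathbf 1[\sigma\text{ covers}]\,\bar P_\sigma\big],\qquad A_w=W^{1/2}AW^{1/2}.
$$
Reversing words shows that $A$ is self-adjoint, and we have just shown that $AWA\approx A^2$. Thus $A_w^2\approx W^{1/2}A^2W^{1/2}$. The latter operator has the same eigenvalues as $AWA\approx A^2$. By Weyl's inequality, the second singular values satisfy $s_2(A_w)\le s_2(A)+o(1)$.

A word fails to cover with probability at most $\rho=m(1-2/m)^T$, and products of projections are contractions. So $\|A-\bar Q_1^T\|\le\rho$, and the image of $\bar Q_w^T$ in $L^2(\pi_1)$ is within $\rho+o(1)$ of $A_w$. Both $\bar Q_w$ and $\bar Q_1$ are positive semidefinite, so
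$$
\lambda_2(\bar Q_w)^T\le\lambda_2(\bar Q_1)^T+2\rho+o(1).
$$
Finally, $\bar Q_1\preceq Q_1$, and Theorem 2 gives $\lambda_2(Q_1)\le1-\beta/m$. $\square$

**Lemma 13.** *If $3\le m\le2K$ and $h(c/m)\ge R_1$, then $\tau_{\rm rel}(Q_w)\le2m/\beta$.*

*Proof.* Suppose not. Let $f$ lie in the span of the top two eigenfunctions of $Q_w$. Both eigenvalues exceed $1-\beta/(2m)$, so $f=Q_w^Tg$ with $\|g\|^2\le(1-\beta/m)^{-T}\|f\|^2$.

By self-adjointness, Cauchy–Schwarz and stationarity,
$$
\|\mathbf 1_{\mathcal N}Q_w^T\|^2=\|Q_w^T\mathbf 1_{\mathcal N}\|^2\le\max_XQ_w^T(X,\mathcal N).
$$
Lemma 11 and (3) now give $\|\mathbf 1_{\mathcal N}f\|^2\le\frac\beta{4m}\|f\|^2$. For each pair $a$ we have $\langle f,(I-G_a)P_a^wf\rangle=\|P_a^w(I-G_a)f\|^2\le\|\mathbf 1_{\mathcal N}f\|^2$. Hence
$$
\langle f,\bar Q_wf\rangle\ge\Big(1-\frac{3\beta}{4m}\Big)\|f\|^2
$$
on a two-dimensional space. So $\lambda_2(\bar Q_w)\ge1-3\beta/(4m)$, contradicting Lemma 12 and (4). $\square$

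### B.4 Blocks of arbitrary size

Let $R_2=KR_1$. Throughout this subsection, $m>2K$ and $h(c/m)\ge4R_2$. On $L^2(\pi_w)$, put
$$
H_a=I-P_a^w,\quad H=\sum_aH_a,\quad H_S=\sum_{a\subseteq S}H_a,\quad H_{-a}=\sum_{b\cap a=\varnothing}H_b.
$$

Call a set $S$ of $K$ rows *good* if the average of its rows has $h\ge R_1$. This event is determined by the rows outside $S$. Since $h$ is concave and nonnegative, $S$ is good whenever it contains a pair with $\omega\ge R_2$.

Let $g_a(X)$ be the fraction of $K$-sets containing $a$ that are good. It is a function of the rows outside $a$. The next lemma gives a lower bound on $H_{-a}$ that is large where this fraction is small.

**Lemma 14.** *$H_{-a}\succeq(m-2)(\frac14-4g_a)$.*

*Proof.* Take $a=\{1,2\}$ and condition on $X_1,X_2$. If $\omega(X_1+X_2)\ge R_2$, then $g_a=1$ and the right side is negative. Otherwise, by Lemma 9(a), there is a corner $o$ such that the distances $u_i=\|X_i-o\|_{\mathcal A}$ satisfy $u_1+u_2<R_2$. Put
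$$
m'=m-2,\qquad \bar u=\frac1{m'}\sum_{i\ge3}u_i,\qquad U=\frac1{m'}\sum_{i\ge3}u_i^2.
$$
Distance to $o$ is an affine function on the box. So $\bar u$ is constant under our conditioning, and $\sum_iu_i\ge mh(c/m)$ gives $\bar u\ge4R_2$.

If $u_l\ge\bar u/2$, then $\omega(X_1+X_l)\ge u_l-u_1\ge R_2$, so every $K$-set containing $a$ and $l$ is good. By the Paley–Zygmund inequality, such rows make up at least a fraction $\bar u^2/(4U)$ of the rows outside $a$. Therefore
$$
g_a\ge\bar u^2/(4U).
$$

Now update a pair $\{i,l\}$ disjoint from $a$, with sum $s$, and let $u_i',u_l'$ be the new distances. If $\omega(s)<R$, then $|u_i'-u_l'|<R$ by Lemma 9(a). Otherwise $s$ is wide, and $(u_i'-u_l')^2/\omega(s)^2$ is one of the functions $\psi$ in (P1). By Lemma 7(d), its expectation is at most
$$
\frac{1/3+2/(3R)+\xi}{1-\xi}\le\frac12.
$$
Since $\omega(s)\le u_i+u_l$, in both cases $\mathbb E(u_i'-u_l')^2\le\frac12(u_i+u_l)^2+R^2$. The update preserves $u_i+u_l$, so
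$$
\begin{aligned}
H_{-a}U&\ge\frac1{2m'}\sum_{3\le i<l}\Big[(u_i-u_l)^2-\tfrac12(u_i+u_l)^2-R^2\Big]\\
&\ge\frac{m'}4(U-3\bar u^2-R^2)\ \ge\ m'\Big(\frac U4-\bar u^2\Big).
\end{aligned}
$$
Here we used $\sum(u_i-u_l)^2=m'^2(U-\bar u^2)$, $\sum(u_i+u_l)^2\le m'^2(U+\bar u^2)$ and $R\le\bar u$. Thus $H_{-a}U/U\ge m'(\frac14-4g_a)$ pointwise.

Finally, since $U>0$, any function $f$ and any two states $X,X'$ satisfy
$$
(f(X)-f(X'))^2\ge\Big(\frac{f(X)^2}{U(X)}-\frac{f(X')^2}{U(X')}\Big)(U(X)-U(X')).
$$
Summing against the reversible transition weights gives $\langle f,H_{-a}f\rangle\ge\langle f^2/U,H_{-a}U\rangle$, which proves the lemma. $\square$

**Lemma 15.** *If $m>2K$ and $h(c/m)\ge4R_2$, then $\tau_{\rm rel}(Q_w)\le Km$.*

*Proof.* Let $\lambda=(m-2)/(K-2)$. In $\sum_{|S|=K}H_S^2$, a product $H_aH_b$ occurs $\binom{m-r}{K-r}$ times, where $r=|a\cup b|$. Comparing coefficients and using $H_a^2=H_a$ gives
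$$
H^2=\binom{m-3}{K-3}^{-1}\sum_{|S|=K}H_S^2-(\lambda-1)H+\frac{m-K}{m-3}\sum_aH_aH_{-a}.\tag{5}
$$

Condition on the rows outside $S$. If $S$ is good, Lemma 13 shows that the nonzero eigenvalues of $H_S$ are at least $\binom K2\beta/(2K)\ge32$. Hence $H_S^2\succeq32\cdot\mathbf 1[S\text{ good}]\,H_S$, and the first term of (5) is at least $32\lambda\sum_ag_aH_a$.

The projection $H_a$ commutes with both $g_a$ and $H_{-a}$, so $H_aH_{-a}\succeq0$. Also $\frac{m-K}{m-3}\ge\frac12\ge\frac8{K-2}=\frac{8\lambda}{m-2}$. By Lemma 14,
$$
H^2\succeq\lambda\sum_aH_a\Big(32g_a-1+\frac8{m-2}H_{-a}\Big)H_a\succeq\lambda\sum_aH_a=\lambda H.
$$
So every nonzero eigenvalue of $H$ is at least $\lambda\ge m/K$. The kernel of $H$ consists of the constants because $w>0$. Since $I-Q_w=H/\binom m2$, the lemma follows. $\square$

### B.5 Proof of Theorem 3 and Corollary 6

Take $C=16K(2/\alpha)^TC_0$, so that $C\ge K$ and (2) reads $h(c/m)\ge4R_2$. By Lemma 10, we may assume that $w$ is pseudorandom. We now allow it to have zeros.

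*Existence.* Suppose $X\in\Omega$ has a row $X_i\notin\mathcal V$. By Lemma 9(a,c), the partner chosen in step 2 of Section 5 forms a wide pair with it. By (P1), their sum $s$ has $\mathbb E_{\mu_s}[w(Y)w(s-Y)]>0$, so $s$ is a sum of two elements of $\mathcal V$. The replacement reduces the number of rows outside $\mathcal V$. After at most $m$ replacements we have a solution. This proves part 1.

*Relaxation time.* For $0\le t<1$, the weight $w_t=1-t+tw$ is positive and at most $1/p$. It is pseudorandom: its expressions in (P1) are convex combinations of those for $w$, and its operators in (P2) are $t$ times those for $w$. Lemmas 13 and 15, together with the trivial case $m=2$, give
$$
\operatorname{Var}_{\pi_{w_t}}f\le Km\,\mathcal E_{Q_{w_t}}(f)\qquad\text{for all }f:\Omega\to\mathbb R.
$$

By part 1, $\pi_{w_t}\to\pi_w$ as $t\to1$. For a set $\mathcal F\subseteq\Omega$ obtained by fixing all rows outside one pair, the contribution to the Dirichlet form is $\binom m2^{-1}\pi_{w_t}(\mathcal F)\operatorname{Var}_{\pi_{w_t}}(f\mid\mathcal F)$. This converges to the corresponding term for $w$ if $\pi_w(\mathcal F)>0$, and to zero otherwise. The inequality therefore passes to the limit, so $\tau_{\rm rel}(Q_w)\le Km$. Lemma 1 completes part 3.

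*Irreducibility.* By part 3, swaps of two rows connect all solutions with rows in $\mathcal V$. If $\mathcal V\subseteq\mathcal V'\subseteq\mathcal A$, the replacement procedure joins any solution over $\mathcal V'$ to one over $\mathcal V$, using swaps within $\mathcal V'$. Every swap of two households is also a move of $M_k$. This proves part 2.

Corollary 6 follows from the existence argument and the mixing bound in the preliminaries of Section 4, since every state in the support has $\pi_w(X)\ge\mathcal D_{\min}^m$. $\square$

## C Pathological Examples and Lower Bounds

*Proof of Proposition 4.* Let $r$ be the largest multiple of $(k+1)^2$ with $2^r\le d/(10p)$. Split the first $r$ coordinates into equal groups indexed by $[k+1]^2$. Let $y_i\in\{0,1\}^r$ indicate the groups with first index $i$, and let $z_l$ indicate those with second index $l$.

Fixing the last $d-r$ coordinates partitions the cube into $2^{d-r}\ge2^{0.95d}/d$ faces. In a given face, the retained points are exactly $y_1,\dots,y_{k+1},z_1,\dots,z_{k+1}$ with probability at least
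$$
p^{2k+2}(1-p)^{2^r}\ge2^{-0.3d}\,4^{-p2^r}\ge2^{-d/2}.
$$
These events are independent, so with probability tending to $1$ some face has this pattern.

For $m=t(k+1)$, let $c$ equal $t$ on the first $r$ coordinates, and $m$ times the fixed values of that face on the others. Every household of a solution must lie in the face. The multiplicities of $y_i$ and $z_l$ must sum to $t$ for all $i,l$. Hence there are exactly $t+1$ solutions: for $0\le u\le t$, take each $y_i$ with multiplicity $u$ and each $z_l$ with multiplicity $t-u$.

Passing between two of these solutions replaces at least $k+1$ households, so $M_k$ never moves. Finally,
$$
h(c/m)=\frac{r\log2}{k+1}=(1-o(1))\frac{\log(d/p)}{k+1}.\qquad\square
$$

*Proof of Proposition 5.* The function $f=\sum_iX_i[1]X_i[2]$ is hypergeometric with variance $m^2/(16(m-1))\ge m/16$. Replacing $k$ households changes it by at most $k$. So $\mathcal E_{Q_1}(f)\le2$.

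A solution has at most $n^k$ distinct submultisets of size $k$, so $M_k$ moves with probability at most $n^k/(2\binom mk)$. Thus $\mathcal E_{M_k}(f)\le k^2n^k/(4\binom mk)$. Dividing the variance by these two bounds gives the result. $\square$
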